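# HOW MUCH WIDTH CAN INTRA-LAYER LINKS SAVE IN ONE HIDDEN LAYER?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An intra-layer link feeds a ReLU neuron into its neighbor in the same layer. Linking neurons in pairs is known to save one third of the width for special functions such as sawtooth functions. We determine what chains of such links can save on whole function classes, for one hidden layer with unrestricted weights. For every fixed dimension $d$ and smoothness $r>0$, a layer of $w$ neurons in chains of unrestricted length approximates the Sobolev unit ball with worst-case $L^2$ error of exact order $(w\log w)^{-r/d}+w^{-4}$. The saving in width is at most logarithmic for $r<2d$, polynomial for $r>2d$, and never more than quadratic. We also find, for each chain length, the sharp constant for representing all univariate piecewise linear functions with a given number of breakpoints. Here pairs save nothing, while long chains with link weights $\pm1$ asymptotically save one third.

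## 1 INTRODUCTION

Why deep networks outperform shallow ones is a basic question in deep learning theory. Depth separation theorems answer it by exhibiting a function that is cheap for a deep network and forces every shallower network to be wide (Telgarsky, 2016; Arora et al., 2016). For ReLU networks, the usual proof counts linear pieces.

Anonymous (n.d.) showed that this count changes when neurons of one layer are linked. With links in pairs, a layer of width $w$ can create $3w/2$ breakpoints, so certain hard functions need one third less width. Their Remark 3 gives a bound that grows exponentially with the number of neurons linked together, and anticipates much larger savings from longer chains.

However, a link adds at most one parameter, so the extra pieces depend strongly on each other. A piece count does not show whether they help with a target that was not designed for the network. We therefore ask how much width is needed to handle every function in a class.

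For the Sobolev ball of smoothness $r$ on $[0,1]^d$, the width of one hidden layer needed for $L^2$ error $\varepsilon$ has the following order. Here $L=\log(1/\varepsilon)$, weights are unrestricted, and constants depend on $d$ and $r$.

| Smoothness | No links, or pairs | Chains of any length |
|---|---|---|
| $r<2d$ | between $\varepsilon^{-d/r}/L$ and $\varepsilon^{-d/r}$ | $\varepsilon^{-d/r}/L$ |
| $2d<r<4d$ | $\varepsilon^{-1/2}$ | $\varepsilon^{-d/r}/L$ |
| $r\ge4d$ | $\varepsilon^{-1/2}$ | $\varepsilon^{-1/4}$ |

The argument has two stages. 1) We prove lower bounds for arbitrary link weights (Theorem 4) and give constructions with all link weights equal to $-1$ (Propositions 1 and 2). We also find the sharp constant for exact representation in one variable (Theorem 8). 2) We combine the bounds to obtain the required width as a function of the chain length (Theorem 9). In particular, on very smooth targets one linked layer attains the best order possible with two ordinary hidden layers, and it remains separated from three (Theorem 10).

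## 2 RELATED WORK

Earlier work relevant to ours falls into two groups: the expressivity of linked layers, and approximation rates for ordinary networks.

The study of linked layers has centered on special targets. Anonymous (n.d.) bounded the number of pieces and constructed functions with many pieces. Fan et al. (2023) developed this into a notion of height. They obtained exponential rates for polynomials when all neurons of a layer are interlinked. We keep the sparse model in which a neuron receives a link only from its neighbor, where Theorem 4 rules out such rates for one hidden layer. For exact representation, an unlinked layer needs essentially one neuron per breakpoint, and Daubechies et al. (2022) and Plonka et al. (2022) compare deeper networks with free-knot splines.

For one ordinary hidden ReLU layer, the Sobolev rate $w^{-r/d}$ is known for $r\le(d+3)/2$ (Petrushev, 1998; Mao et al., 2024). Siegel & Xu (2022) reach the limiting order $w^{-2}$, up to a logarithm, for much smoother functions. The classical lower bound $(w\log w)^{-r/d}$ (Maiorov & Meir, 2000) misses the upper bound by a logarithm. We show that this lower bound persists with links and is then attained for all $r<4d$.

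Our proofs borrow several ideas. Reduction to ridge functions follows Petrushev (1998). Gaining a logarithm by reusing repeated local patterns is due, for networks, to Yarotsky (2017); see also Daubechies et al. (2022). Both use several hidden layers. The random removal of bias is from Rhee & Glynn (2015). The lower bounds follow the methods of Bartlett et al. (1998), Maiorov & Ratsaby (1999) and Yarotsky (2017).

## 3 NOTATION AND DEFINITION

**Notation 1** (intra-linked layers). Let $\sigma(t)=\max(t,0)$. A *chain* of length $n$ consists of neurons
$$f_1=\sigma(g_1),\qquad f_i=\sigma(g_i+a_if_{i-1})\quad(2\le i\le n),$$
where the $g_i$ are affine in the input and the $a_i\in\mathbb R$ are the link weights. We write $\mathcal N(w,H)$ for the affine combinations of at most $w$ neurons arranged in chains of length at most $H$, where $1\le H\le\infty$. The width $w$ counts all neurons. The subclass with all link weights $-1$ is $\mathcal N^-(w,H)$. Thus $H=1$ gives the feedforward layer, and $\mathcal N^-(w,2)$ contains the layer of Anonymous (n.d.).

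**Notation 2** (targets). Let $Q=[0,1]^d$. The Sobolev ball $U^r$ consists of the restrictions to $Q$ of real $2\pi$-periodic functions with
$$\sum_{k\in\mathbb Z^d}(1+|k|^2)^r|\hat f(k)|^2\le1.$$
PWL means continuous and piecewise linear. The *jump* at a breakpoint is the change in slope. Positive constants $c,C$ depend only on $d$, $r$ and fixed auxiliary exponents, and never on $H$.

**Definition 1** (Required width). *$W(\varepsilon,H)$ is the least $w$ such that every $f\in U^r$ is within $\varepsilon$ in $L^2(Q)$ of a member of $\mathcal N(w,H)$.*

**Definition 2** (Cost). *Fix $H$. A function on $Q$ has cost at most $w$ if it lies in the $L^2(Q)$-closure of $\mathcal N^-(w,H)$. For a function on $\mathbb R$, we require the same on every bounded interval.*

The cost of a linear combination is at most the sum of the costs.

## 4 THE WIDTH SAVED BY INTRA-LAYER LINKS

Our point of comparison is the following count.

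**Theorem 1** (Montúfar, 2017; Anonymous, n.d.). *A univariate feedforward ReLU network with $k$ hidden layers of width $w$ has at most $(w+1)^k$ pieces. If $w$ is even and neurons are linked in pairs, it has at most $(3w/2+1)^k$ pieces.*

We first establish what longer chains can and cannot do. We then derive the required width and its consequence for depth separation.

### 4.1 LONG CHAINS CAN HELP ON ENTIRE FUNCTION CLASSES

#### 4.1.1 LOWER BOUND ESTIMATION

We start from the elementary fact that an inactive neuron resets its chain.

**Lemma 2.** *For $k\le i$ in the same chain, put*
$$\lambda_{k,i}=g_i+a_ig_{i-1}+\dots+a_i\cdots a_{k+1}g_k .$$
*The signs of the $\lambda_{k,i}(x)$ determine which neurons are positive at $x$. On any line, a member of $\mathcal N(w,H)$ has at most $w\min(w,H)$ breakpoints, and each is a zero of some $\lambda_{k,i}$.*

*Proof.* Let $k-1$ be the last index before $i$ with $f_{k-1}(x)=0$, taking $k=1$ if there is none. The pre-activation of neuron $i$ is then $\lambda_{k,i}(x)$, so the first claim follows by induction. There are at most $w\min(w,H)$ affine functions $\lambda_{k,i}$, and the network is affine wherever their signs are constant. □

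A function class has *pseudo-dimension* at least $n$ if there are $n$ pairs $(x_j,y_j)$ on which the tests $F(x_j)>y_j$ realize all $2^n$ outcomes. We use two standard results.

**Lemma 3** (Warren, 1968; Haussler, 1995). *(i) If $n\ge D$, then $n$ polynomials of degree at most $\Delta$ in $D$ real variables realize at most $(C\Delta n/D)^D$ sign patterns. (ii) Let a class of $[0,1]$-valued functions on $Q$ have pseudo-dimension $n$. Then any $\alpha$-separated subset in $L^1(Q)$ has at most $e(n+1)(2e/\alpha)^n$ members.*

**Theorem 4** (Lower bound). *Fix $d\ge1$ and $r>0$. For all $H$ and all $\varepsilon\le\varepsilon_0(d,r)$, we have $W(\varepsilon,H)\ge c\,\Phi(\varepsilon,H)$, where*
$$\Phi(\varepsilon,H)=\frac{\varepsilon^{-d/r}}{\log(1/\varepsilon)}+\frac{\varepsilon^{-1/2}}{H}+\varepsilon^{-1/4}.$$
*If $d=1$, then also $W(\varepsilon,H)\ge c\,\varepsilon^{-1/r}/H$.*

*Proof.* Let $w=W(\varepsilon,H)$. On an interval of length $\tau$, the squared $L^2$ distance from $t^2$ to the affine functions is $\tau^5/180$. By convexity, if $F$ has at most $P$ pieces on every line, then
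$$\|x_1^2-F\|_{L^2(Q)}\ge P^{-2}/\sqrt{180}.\tag{1}$$
A fixed multiple of $x_1^2$ belongs to $U^r$. Lemma 2 thus gives $w\min(w,H)\ge c\,\varepsilon^{-1/2}$, which accounts for the last two terms of $\Phi$.

Next we bound the pseudo-dimension $n$ of $\mathcal N(w,H)$. Allowing zero links, we regard the layer as one chain with $D\le(d+3)w+1$ parameters. At a fixed input, each $\lambda_{k,i}$ is a polynomial of degree at most $w$ in the parameters. Once their signs are fixed, the output is a polynomial of degree at most $w+1$. If $n\ge D$, two applications of Lemma 3(i) give
$$2^n\le(Cw^3n/D)^D(Cwn/D)^D.$$
Hence $n\le Cw\log(2w)$.

Fix a nonzero smooth $\chi$ supported in $(0,1)^d$ with $0\le\chi\le1$. For a small constant $a>0$, all the functions
$$f_\tau(x)=aM^{-r}\sum_{\nu\in\{0,\dots,M-1\}^d}\tau_\nu\,\chi(Mx-\nu),\qquad\tau_\nu\in\{0,1\},$$
lie in $U^r$. Indeed, the sum has Sobolev norm $O(M^k)$ at each integer order $k$, and interpolation gives $O(M^r)$ at order $r$.

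Take $M$ maximal with $aM^{-r}\|\chi\|_1\ge32\varepsilon$. The Varshamov–Gilbert bound supplies $2^{M^d/8}$ vectors $\tau$ that differ pairwise in at least $M^d/8$ places. Approximate each of these $f_\tau$ within $\varepsilon$, divide the approximant by $aM^{-r}$, and clip it to $[0,1]$. The resulting functions are $\|\chi\|_1/16$-separated in $L^1(Q)$. Clipping does not increase pseudo-dimension, so Lemma 3(ii) gives $M^d\le Cw\log(2w)$. This yields the first term.

Finally, let $d=1$ and take all $\tau_\nu=1$. A function with at most $M/2$ breakpoints is affine on at least half of the $M$ cells, so its error is at least $cM^{-r}$. Choosing $M$ to be a small multiple of $\varepsilon^{-1/r}$ gives $wH\ge c\,\varepsilon^{-1/r}$. □

#### 4.1.2 MATCHING CONSTRUCTION

**Lemma 5.** *Let $u_0=0$, and let each $u_j$ be $\max(u_{j-1},\ell_j)$ or $\min(u_{j-1},\ell_j)$ with $\ell_j$ affine. Put $e_j=1$ for a maximum and $e_j=-1$ for a minimum. Then $u_j=\ell_j+e_jf_j$, where $f_1,f_2,\dots$ form a chain with link weights $e_je_{j-1}$.*

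*Proof.* With $\ell_0=f_0=0$, take
$$f_j=\sigma\big(e_j(u_{j-1}-\ell_j)\big)=\sigma\big(e_j(\ell_{j-1}-\ell_j)+e_je_{j-1}f_{j-1}\big).\qquad\square$$

The next lemma lets a chain store a pattern once and place many copies of it.

**Lemma 6** (Copying). *Let $\phi$ be piecewise affine on $[0,\infty)$, possibly discontinuous, with $S$ pieces. Let $I_j=[t_j,t_j']$, $1\le j\le T$, be non-overlapping intervals, and let $s_j>0$. Then*
$$\sum_j\mathbf 1_{I_j}(t)\,\phi\big(s_j(t-t_j)\big)$$
*has cost at most $C(S+T+ST/H)$.*

*Proof.* Cost is defined through closure. After doubling $S$, we may therefore assume that $\phi$ is continuous with $\phi(0)=0$. It is then a combination of hinges $\sigma(y-y_i)$ with $0=y_1<\dots<y_S$.

Start from $u=0$ and visit the intervals from left to right. For $I_j$, perform
$$u\leftarrow\max\big(u,s_j(t-t_j)\big),\qquad u\leftarrow\min\big(u,\Lambda(t_j'-t)\big),\qquad u\leftarrow\max(u,0).$$
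For large $\Lambda$, these steps change nothing to the left of $t_j$. At the end, $u=\min(s_j(t-t_j),\Lambda(t_j'-t))$ on $I_j$, and $u=0$ off the intervals. Hence $\phi\circ u$ tends to the target in $L^2$ as $\Lambda\to\infty$.

Continue by taking maxima with $y_1,\dots,y_S$ in this order. By Lemma 5, the corresponding neurons are $\sigma(u-y_i)$, and their span contains $\phi\circ u$. Between consecutive maxima, insert a minimum with a large constant. This changes no value on a given bounded interval and makes every link weight $-1$. The chain has length at most $2(3T+S)$, which settles $H=\infty$.

For $8\le H<\infty$, put $\beta=\lfloor H/8\rfloor$. Split both the intervals and the hinges into groups of at most $\beta$, and use one chain for each pair of groups. The total width is at most $6T\lceil S/\beta\rceil+2S\lceil T/\beta\rceil$. For $H<8$, use one unlinked neuron for each of the $O(ST)$ breakpoints of $\phi\circ u$. □

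Fix $0<\theta\le1/4$ and an integer $q>1/\theta$. For $m\ge1$ and $K>0$, define
$$\Psi_m(K)=\frac{mK^\theta}{\log(2m)}+m^{5/8}K^{1/4}+\frac{mK^{1/2}}{H}.$$

**Proposition 1** (One variable, frequency $m$, relative error $1/K$). *Let $g$ be smooth on $[0,1]$ and zero elsewhere, with $\|g^{(k)}\|_{L^2(0,1)}\le Am^k$ for $0\le k\le q$. For every $K>0$, there is a function $G$ of cost at most $C\Psi_m(K)$ with $\|g-G\|_{L^2(\mathbb R)}\le CA/K$.*

*Proof.* Assume $A=1$. If $K<1$, take $G=0$. Otherwise, divide $[0,1]$ into
$$T=\big\lceil mK^{1/q}+m^{5/8}K^{1/4}\big\rceil\le3mK^{1/2}$$
equal cells, each with a local coordinate $s\in[0,1]$.

*Step 1: rounded polynomials.* Let $P_0,\dots,P_{q-1}$ be the orthonormal Legendre polynomials on $[0,1]$, and let $c_{jp}$ be the coefficients of $g$ on cell $j$. Round $Kc_{jp}$ toward zero to an integer $n_{jp}$. Write $n_j=(n_{jp})_p$ and $\pi_j=K^{-1}\sum_pn_{jp}P_p$. The piecewise polynomial formed by the $\pi_j$ is within $CT^{-q}m^q+\sqrt q/K\le C/K$ of $g$. Bessel's inequality gives
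$$\sum_j|n_j|^2\le TK^2.\tag{2}$$

Set $S_j=\lceil1+\max_{p\ge2}|n_{jp}|^{1/2}\rceil$. For $p\ge2$, the polynomial $P_p$ is orthogonal to affine functions, so
$$|c_{jp}|\le CT^{-2}\Big(T\int_{\text{cell }j}|g''|^2\Big)^{1/2}.$$
Also $\|g''\|_\infty^2\le\|g''\|_2^2+2\|g''\|_2\|g'''\|_2\le3m^5$. This bound gives the first estimate below, and Jensen's inequality gives the second:
$$\max_jS_j\le C\Big(1+\frac{m^{5/4}K^{1/2}}T\Big)\le Cm^{5/8}K^{1/4},\qquad
\sum_jS_j\le C\big(T+K^{1/2}\|g''\|_2^{1/2}\big)\le CmK^{1/2}.\tag{3}$$

*Step 2: blocks.* Let $b\ge0$ be the largest integer with $(22K)^{qb}\le m^{1/4}$. If $b=0$, call all cells *exceptional*. Otherwise, call cell $j$ exceptional if $|n_j|^2>bK^2$.

Group the remaining cells into consecutive blocks from left to right. Close a block when it has $b$ cells, when its sum of $|n_j|^2$ exceeds $bK^2$, or when the next cell is exceptional or absent. We have $b+1\ge c\log(2m)/\log(2K)$. By (2), the total number of blocks and exceptional cells is therefore
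$$R\le C\Big(1+\frac T{b+1}\Big)\le C\Big(\frac{mK^\theta}{\log(2m)}+m^{5/8}K^{1/4}\Big).\tag{4}$$

*Step 3: blocks share patterns by translation.* The *type* of a block is its list of vectors $n_j$. Padded with zeros, it is an integer vector in dimension $qb$ with squared norm at most $2bK^2$. Its $\ell^1$ norm is then at most $qbK$, so the number of types is at most
$$b\,2^{qb}\binom{\lfloor qbK\rfloor+qb}{qb}\le(22K)^{qb}\le m^{1/4}.$$

On each cell of a block, interpolate $\pi_j$ linearly on $S_j$ equal subintervals. The error is at most $C/K$, because $|\pi_j''|\le CS_j^2/K$. The resulting pattern on the block depends only on its type, and it has at most $2b+qbK\le m^{1/4}$ pieces. Applying Lemma 6 once for each type gives total cost at most
$$C\Big(m^{1/2}+R+\sum_jS_j/H\Big).$$

*Step 4: exceptional cells share patterns by scaling.* Write $\pi_j(s)=\sum_p\gamma_{jp}s^p$. The terms with $p\le1$ cost $O(1)$ per cell. For $p\ge2$, we have $|\gamma_{jp}|\le CS_j^2/K$.

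Let $\phi_p$ interpolate $y^p$ linearly at the nodes $y_i=(i^2/K)^{1/p}$, $i\ge0$. Its error is at most $1/K$ on $[y_0,y_1]$. On $[y_i,y_{i+1}]$ with $i\ge1$, the error is at most $Cy_{i+1}^{p-2}(y_{i+1}/i)^2\le C/K$. We may therefore replace $\gamma_{jp}s^p$ by
$$\operatorname{sign}(\gamma_{jp})\,\phi_p\big(|\gamma_{jp}|^{1/p}s\big),$$
which uses only the first $CS_j$ pieces of $\phi_p$.

For each $p$, group the exceptional cells with $\gamma_{jp}\neq0$ by the sign of $\gamma_{jp}$ and by $i=\lfloor\log_2S_j\rfloor$. Apply Lemma 6 to each group with the first $C2^i$ pieces of $\phi_p$. Summing over $i$ gives cost at most
$$C\Big(\max_jS_j+R+\sum_jS_j/H\Big).$$
Now (3) and (4) finish the proof. □

To pass to several variables, we split a frequency band into ridge functions. In effect, only $m^{d-1}$ of them matter.

**Lemma 7.** *Fix an integer $B\ge1$. Let $f$ be a real trigonometric polynomial with frequencies in $m\le|k|_\infty<2m$ and with $\sum|\hat f(k)|^2\le1$. Then $f=\sum_ig_i\circ t_i$ in $L^2(Q)$, where:*

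1. *each $t_i$ is affine, with coefficient $1$ on some coordinate;*
2. *each $g_i$ satisfies the hypothesis of Proposition 1 with some constant $A_i$;*
3. *there are $\rho_i\ge1$ with $\sum_i\rho_i^{2B}A_i^2\le C$ and $\sum_i\rho_i^{-d-1}\le Cm^{d-1}$.*

*Proof.* For $d=1$, a single term suffices. For $d\ge2$, split the frequencies according to the first coordinate of maximal modulus. By symmetry, it is enough to treat
$$f(x_1,x')=\sum_{m\le|k|<2m}e^{\mathrm ikx_1}v_k(x'),$$
where each $v_k$ has degree below $2m$ in each variable.

Fix a smooth $\psi$ supported in $(-\pi/2,\pi/2)^{d-1}$ and equal to $1$ on $[0,1]^{d-1}$. Expand $\psi v_k$ in a Fourier series on the centered cube of side $2\pi m/|k|\in(\pi,2\pi]$:
$$\psi(x')v_k(x')=\sum_{j\in\mathbb Z^{d-1}}b_{kj}\,e^{\mathrm ik\,j\cdot x'/m}.$$
Put $\rho_j=1+|j|_1/m$. Leibniz's rule gives $\|\partial^\alpha(\psi v_k)\|_2\le Cm^{|\alpha|}\|v_k\|_2$ for $|\alpha|\le B+1$. By Parseval's identity,
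$$\sum_{k,j}\rho_j^{2B+2}|b_{kj}|^2\le C.$$

On $Q$, we obtain the uniformly convergent expansion
$$f(x)=\sum_j\tilde g_j(x_1+j\cdot x'/m),\qquad\tilde g_j(t)=\operatorname{Re}\sum_kb_{kj}e^{\mathrm ikt}.$$
The argument of $\tilde g_j$ lies in $[-\rho_j,\rho_j]$. Cover this range by at most $4\rho_j$ adjacent unit intervals, restrict $\tilde g_j$ to each, and translate the restrictions to $[0,1]$. These are the $g_i$, with $\rho_i=\rho_j$ and $A_i^2=C\sum_k|b_{kj}|^2$. Property 3 follows from the Parseval bound and from $\sum_j\rho_j^{-d}\le Cm^{d-1}$. □

Adding the errors of these ridge functions by the triangle inequality would lose a power of $m$. We make the errors independent and centered instead.

**Proposition 2** (One frequency band). *For $f$ as in Lemma 7 and $K\ge1$, there is a function $F$ of cost at most $Cm^{d-1}\Psi_m(K)$ with $\|f-F\|_{L^2(Q)}\le C/K$.*

*Proof.* Apply Lemma 7 with $B=\lceil(d+1)/\theta\rceil$, and truncate the series at an error of $1/K$. Integrating first in the coordinate with coefficient $1$ shows that $\|G\circ t_i\|_{L^2(Q)}\le\|G\|_{L^2(\mathbb R)}$ for every $G$. Thus composition with $t_i$ increases neither error nor cost.

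Put $K_i=K\rho_i^{-B}$ and $\delta_i=CA_i/K_i$. For each $l\ge0$, Proposition 1 gives $G_{i,l}$ of cost at most $C2^{l/2}\Psi_m(K_i)$ with $\|g_i-G_{i,l}\|_2\le2^{-l}\delta_i$. Choose independent integers $l_i\ge1$ with $\Pr(l_i=l)=2^{-l}$, and set
$$X_i=G_{i,0}+2^{l_i}\big(G_{i,l_i}-G_{i,l_i-1}\big).$$
The expectation telescopes to $\mathbb EX_i=g_i$, and $\|X_i-g_i\|_2\le4\delta_i$ always. By independence,
$$\mathbb E\Big\|\sum_i(X_i-g_i)\circ t_i\Big\|_{L^2(Q)}^2\le16\sum_i\delta_i^2\le CK^{-2}\sum_i\rho_i^{2B}A_i^2\le CK^{-2}.$$

Since $\sum_l2^{-l}2^{l/2}<\infty$, the expected cost of $F=\sum_iX_i\circ t_i$ is at most
$$C\sum_i\Psi_m(K_i)\le C\Psi_m(K)\sum_i\rho_i^{-B\theta}\le Cm^{d-1}\Psi_m(K).$$
By Markov's inequality, some outcome satisfies both bounds up to a factor of $3$. □

#### 4.1.3 FUNCTIONAL SPACE ANALYSIS

The preceding gains rely on allowing an error. For exact representation of all functions, the gain is a constant factor, which we can compute. Let $N(w,H)$ be the largest $N$ such that $\mathcal N(w,H)$ contains every PWL function on $[0,1]$ with at most $N$ breakpoints.

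**Theorem 8** (Exact representation). *For finite $H$, let $h$ be the largest odd integer with $h\le H$. There is a constant $C_H$ such that, for all $w$,*
$$\frac{3h-1}{2h}\,w-C_H\le N(w,H)\le\frac{3h-1}{2h}\,w.$$
*The lower bound uses link weights $\pm1$. Moreover, $N(w,\infty)=(3/2-o(1))w$.*

*Proof.* *Upper bound.* Suppose the layer represents a function whose $N$ breakpoints and $N$ jumps are algebraically independent over $\mathbb Q$. Cut the chains at zero links, and rescale the neurons so that the other links are $\pm1$. Ignore chains whose contribution to the output is affine.

A remaining chain of length $n$ has $n$ slopes, $n$ biases and $n$ output weights. Rescaling the whole chain makes one nonzero slope $\pm1$, which leaves $3n-1$ numbers. The field they generate contains all breakpoints and jumps of the chain's contribution. By Lemma 2, any such breakpoint $\xi$ satisfies an equation $\lambda_{k,i}(\xi)=0$, which can be solved for a bias. So the field is also generated by $\xi$ and $3n-2$ other numbers.

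Join two chains if their contributions share a breakpoint. Consider a connected component with chain lengths $n_c$. Add its chains one at a time, each sharing a breakpoint with an earlier one. Their joint field is then generated by $1+\sum_c(3n_c-2)$ numbers.

Each target breakpoint belongs to exactly one component, whose field also contains its jump. If the component has $N'$ target breakpoints, then
$$2N'\le1+\sum_c(3n_c-2).$$
If all $n_c$ are even, parity lets us drop the $1$. Otherwise we assign it to an odd chain. In both cases $N'\le\sum_c\lfloor(3n_c-1)/2\rfloor$. Finally, $\lfloor(3n-1)/2\rfloor\le\frac{3h-1}{2h}n$ for $n\le H$.

*Lower bound.* The case $h=1$ is the usual hinge expansion, so let $h=2k+1\ge3$. For two breakpoints with jumps of the same sign, their *barycenter* is their average weighted by the jumps.

Color a triple $x<y<z$ of breakpoints with jumps of one sign according to whether the barycenter of $x,z$ lies left of $y$, at $y$, or right of $y$. No four points can have the middle color on all their triples. By Ramsey's theorem, all but $O_H(1)$ breakpoints can be split into groups of size $3k+1$, each with one sign and with one of the two outer colors.

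We represent each group, up to an affine function, by one chain of length $2k+1$. After reflecting and negating if necessary, the jumps are positive and the color is "right". Label the group
$$p_k<\dots<p_1<y_0<y_1<q_1<y_2<q_2<\dots<y_k<q_k .$$
The barycenter $b_i$ of $p_i,q_i$ then lies in $(y_i,q_i)$.

Start with $V_0=\max(0,x-y_0)$. Inductively, $V_{i-1}$ is nondecreasing, vanishes to the left of $p_i$, and is positive and affine from $y_i$ onward. Let $\ell_i$ be the line through $(y_i,V_{i-1}(y_i))$ and $(b_i,0)$. It is strictly decreasing, so $\min(V_{i-1},\ell_i)-V_{i-1}$ is a nonzero multiple of $\sigma(x-y_i)$.

Let $\ell_i'$ be the line through $(p_i,0)$ and $(q_i,\ell_i(q_i))$. It is negative to the right of $p_i$. Hence
$$V_i:=-\min(V_{i-1},\ell_i,\ell_i')=-\min(0,\ell_i,\ell_i')=\beta\,\sigma(x-p_i)+\gamma\,\sigma(x-q_i)$$
with $\beta,\gamma>0$, and the induction continues. The last piece of $V_i$ lies on the line $-\ell_i$, which vanishes at $b_i$. Therefore $(\beta,\gamma)$ is proportional to the target jumps at $p_i,q_i$.

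We obtain $(-1)^iV_i$ from $(-1)^{i-1}V_{i-1}$ by two minima or two maxima with lines. Lemma 5 gives a chain of length $2k+1$ whose span, modulo affine functions, contains every $\sigma(x-y_i)$ and every $V_i$. These functions span the part of the target carried by the group. The leftover breakpoints and the linear term need $O_H(1)$ unlinked neurons.

For $H=\infty$, the upper bound gives $N(w,\infty)\le3w/2$, and the lower bound applies with every fixed odd $h$. □

**Remark 1.** The first ratios are $1,1,\frac43,\frac43,\frac75,\frac75$. Thus the one-third saving that Anonymous (n.d.) obtains from pairs does not extend to all functions with the same number of pieces. Long chains recover it for all functions, asymptotically, and no chain length improves on it.

### 4.2 THE REQUIRED WIDTH AND THE DEPTH SEPARATION

**Theorem 9** (Required width). *Fix $d\ge1$ and $r>0$, let $\varepsilon\le\varepsilon_0(d,r)$, and put $L=\log(1/\varepsilon)$. For every $H$,*
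$$c\,\Phi(\varepsilon,H)\le W(\varepsilon,H)\le C\,\Phi(\varepsilon,H)+\frac CH\cdot
\begin{cases}\varepsilon^{-d/r},&r<2d,\\ \varepsilon^{-1/2}L^{3/2},&r=2d,\\0,&r>2d.\end{cases}$$
*The upper bound needs only link weights $-1$. In particular, for all $d$ and $r$,*
$$W(\varepsilon,\infty)\asymp\frac{\varepsilon^{-d/r}}{\log(1/\varepsilon)}+\varepsilon^{-1/4}.$$
*Equivalently, the worst-case error of $\mathcal N(w,\infty)$ on $U^r$ has order $(w\log w)^{-r/d}+w^{-4}$.*

*Proof.* The lower bound is Theorem 4. For the upper bound, choose $\theta\le1/4$ with $\theta(r+\theta)<d$, and with $\theta<|r-2d|$ if $r\ne2d$. Let $M$ be a power of two with $\varepsilon^{-1/r}\le M<2\varepsilon^{-1/r}$. All sums below run over $m=1,2,4,\dots,M$.

For $f\in U^r$, let $f_m$ be the part with frequencies in $m\le|k|_\infty<2m$. Its Fourier coefficients have $\ell^2$ norm at most $m^{-r}$. The constant term is supplied by the output bias, and frequencies with $|k|_\infty\ge2M$ contribute error at most $C\varepsilon$.

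Apply Proposition 2 to $m^rf_m$ with
$$K_m=(M/m)^r\min\{m^\theta,\ (M/m)^\theta,\ L\}.$$
The total error is at most
$$C\varepsilon+CM^{-r}\sum_m\big(m^{-\theta}+(m/M)^\theta+1/L\big)\le C\varepsilon.$$

The total cost is at most $C\sum_mm^{d-1}\Psi_m(K_m)$, which has three parts. The first is
$$\sum_m\frac{m^dK_m^\theta}{\log(2m)}\le\sum_m\frac{m^d(M/m)^{\theta(r+\theta)}}{\log(2m)}\le\frac{CM^d}{L}.$$
Since $\theta\le1/4$, the second is
$$\sum_mm^{d-3/8}K_m^{1/4}\le M^{r/4}\sum_mm^{d-1/4-r/4}\,m^{-1/16}\le C\big(M^{r/4}+M^{d-1/4}\big).$$
The third is $H^{-1}\sum_mm^dK_m^{1/2}$. We bound this sum by selecting one entry of the minimum:

- for $r<2d$, the entry $(M/m)^\theta$ gives $CM^d$;
- for $r=2d$, the entry $L$ gives $CM^{r/2}L^{3/2}$;
- for $r>2d$, the entry $m^\theta$ gives $CM^{r/2}$.

Finally, replace $\varepsilon$ by a small constant multiple of itself and pass from the closure to an actual network. □

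**Remark 2.** The bounds match up to constants for every $H$ when $r>2d$. They also match when $r<2d$ and $H\ge L$, and when $r=2d$ and $H\ge L^{5/2}$. For $d=1$ and $r<2$, the last part of Theorem 4 gives $W(\varepsilon,H)\asymp\varepsilon^{-1/r}/\min(H,L)$ for every $H$. In that case the logarithmic gain is provably due to the links.

**Theorem 10** (One linked layer versus two and three hidden layers). *Let $r\ge4d$ and let $\varepsilon$ be small. One linked hidden layer of width $O(\varepsilon^{-1/4})$ approximates every member of $U^r$ within $\varepsilon$ in $L^2(Q)$. For this task, feedforward networks need width $\Omega(\varepsilon^{-1/2})$ with one hidden layer and $\Omega(\varepsilon^{-1/4})$ with two. Conversely, three feedforward hidden layers of width $O(\varepsilon^{-1/6})$ approximate $x_1^2$ within $\varepsilon$, while one linked layer needs width $\Omega(\varepsilon^{-1/4})$, whatever its chain lengths.*

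*Proof.* The first claim is Theorem 9. The lower bounds follow from (1), Theorem 1 and Lemma 2.

The three-layer network is a wide version of Yarotsky's (2017) construction. Let $P(t)=t(1-t)$, let $I$ be its linear interpolant at the multiples of $1/n$, and let $s$ be the sawtooth with $n$ equal pieces and range $[0,1]$. Then $P=I+n^{-2}P\circ s$, so
$$t^2=t-I(t)-n^{-2}I(s(t))-n^{-4}I(s(s(t)))+O(n^{-6}).$$
In each layer, $n$ hinges compute both $I$ and $s$, and one more neuron carries the partial sum. □

## 5 DISCUSSION AND CONCLUSION

**Scope and open cases.** Our results concern one hidden layer in which each neuron receives at most one link, from its neighbor. The approximating networks use steep transitions, so we make no claim for bounded weights or for the uniform norm. For short chains, a logarithmic gap remains when $d\ge2$ and $r<2d$, and a power of the logarithm remains at $r=2d$. We also do not know whether the lower bound of Theorem 8 holds with link weights $-1$ alone.

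We have determined the approximation order of one chain-linked layer on Sobolev balls in $L^2$, for every dimension and smoothness, together with its sharp constant for exact univariate representation. Pairs of neurons change only constants. Long chains lower the required width for very smooth functions from $\varepsilon^{-1/2}$ to $\varepsilon^{-1/4}$, and no choice of chain lengths or link weights lowers it further. Finding the corresponding order for several linked layers is a natural next step.

## REFERENCES

Anonymous. Rethink depth separation with intra-layer links. Manuscript under double-blind review, n.d.

R. Arora, A. Basu, P. Mianjy, and A. Mukherjee. Understanding deep neural networks with rectified linear units. arXiv:1611.01491, 2016.

P. Bartlett, V. Maiorov, and R. Meir. Almost linear VC-dimension bounds for piecewise polynomial networks. *Neural Computation*, 10, 1998.

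I. Daubechies, R. DeVore, S. Foucart, B. Hanin, and G. Petrova. Nonlinear approximation and (deep) ReLU networks. *Constructive Approximation*, 55, 2022.

F.-L. Fan, Z.-Y. Li, H. Xiong, and T. Zeng. On expressivity of height in neural networks. arXiv:2305.07037, 2023.

D. Haussler. Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension. *Journal of Combinatorial Theory A*, 69, 1995.

V. Maiorov and R. Meir. On the near optimality of the stochastic approximation of smooth functions by neural networks. *Advances in Computational Mathematics*, 13, 2000.

V. Maiorov and J. Ratsaby. On the degree of approximation by manifolds of finite pseudo-dimension. *Constructive Approximation*, 15, 1999.

T. Mao, J. Siegel, and J. Xu. Approximation rates for shallow ReLU$^k$ neural networks on Sobolev spaces via the Radon transform. arXiv:2408.10996, 2024.

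G. Montúfar. Notes on the number of linear regions of deep neural networks. *Sampling Theory and Applications*, 2017.

P. Petrushev. Approximation by ridge functions and neural networks. *SIAM Journal on Mathematical Analysis*, 30, 1998.

G. Plonka, Y. Riebe, and Y. Kolomoitsev. Spline representation and redundancies of one-dimensional ReLU neural network models. arXiv:2207.14609, 2022.

C.-H. Rhee and P. Glynn. Unbiased estimation with square root convergence for SDE models. *Operations Research*, 63, 2015.

J. Siegel and J. Xu. High-order approximation rates for shallow neural networks with cosine and ReLU$^k$ activation functions. *Applied and Computational Harmonic Analysis*, 58, 2022.

M. Telgarsky. Benefits of depth in neural networks. *Conference on Learning Theory*, 2016.

H. Warren. Lower bounds for approximation by nonlinear manifolds. *Transactions of the American Mathematical Society*, 133, 1968.

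D. Yarotsky. Error bounds for approximations with deep ReLU networks. *Neural Networks*, 94, 2017.
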